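# Social learning with random decision making in regular models: the critical dimension is four

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper deals with sequential social learning when the state of nature is a $d$-dimensional parameter. Every agent sees one private observation and all earlier decisions. A rational agent decides by drawing a parameter value from its posterior. With known probability $\xi<1$, an agent is irrational and draws from a known bounded density. For two simple hypotheses, this random policy is known to prevent herding. We determine how far this extends to regular models, by which we mean compact, identifiable, continuously differentiable models with nonsingular Fisher information, bounded log-likelihood ratios, and a prior density bounded above and away from zero. If $d\le4$, the social belief converges almost surely to the true state, whatever that state is. For every $d\ge5$, there is a real-analytic model with a state at which the agents herd on the wrong hypothesis with positive probability, under every smooth positive prior. For $d\ge5$, the states at which learning can fail have Hausdorff dimension at most $d-4$, and this bound cannot be lowered. At every other interior state, given a second continuous derivative and a continuous prior density, the social belief is asymptotically Gaussian with the precision of $\sqrt{2(1-\xi)n}$ observations after $n$ decisions.

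Keywords: social learning, random decision making, irrational agents, herding, posterior consistency

## 1. Introduction

A basic question in social learning is whether the decisions of many poorly informed agents eventually reveal the state of nature. When Bayesian agents choose the more probable of two hypotheses and the log-likelihood ratio (LLR) of their observations is bounded, they may herd on the wrong one [1, 2, 3]. Wang and Djurić proposed a remedy in which each agent draws its decision from its posterior [4]. In [5], they showed that this random policy gives asymptotic learning for two simple hypotheses, even when some agents decide irrationally. Their simulations indicate that the speed of learning depends on the proportion of irrational agents, but hardly on how these agents behave.

Hypotheses usually contain unknown parameters. It is therefore natural to ask whether the random policy still prevents herding in parametric models, and how much information it loses.

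Several related problems have been studied. In [6], random preferences lead to learning among finitely many states. In [7], non-Bayesian agents learn one of finitely many states by exchanging samples from their beliefs. Richer action or state spaces are treated in [8, 9, 10], where learning is evaluated with the state drawn from the prior. The closest result on speed is due to Vives [11]. In a Gaussian model where actions are observed through exogenous noise, he found that the public precision grows like $n^{1/3}$. Posterior sampling is also known to be fragile in linear bandits, where a mismatched prior can mislead it for a time exponential in the dimension [12].

In statistics, one distinguishes consistency at almost every state [13] from consistency at every state [14]. If the observations themselves are public, the stronger property holds in all the regular models considered here. We show that when only the decisions are public, it depends on the dimension. For regular models, as defined in Section 2, the contributions are as follows.

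1. If $d\le4$, every state is learned almost surely. If $d\ge5$, the exceptional states have zero $(d-4)$-dimensional Hausdorff measure (Theorem 1).
2. At nonexceptional interior states, under slightly more smoothness, $n$ decisions are asymptotically worth $\sqrt{2(1-\xi)n}$ observations. The distribution of the irrational decisions does not enter (Theorem 2).
3. For each $d\ge5$, herding occurs with positive probability at some states of a real-analytic model. In continuously differentiable models, the dimension of the exceptional set can be arbitrarily close to $d-4$ (Theorem 3 and Corollary 1).

The number four has the following explanation. The first $n$ decisions cannot resolve states much closer than $n^{-1/4}$. A ball of this radius around the true state therefore keeps a social belief of roughly its prior mass $n^{-d/4}$, or more. The ball keeps being sampled if $\sum_n n^{-d/4}$ diverges. If the series converges, the truth can be abandoned without ever being contradicted.

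The rest of the paper has the following structure. Section 2 gives the model, and Section 3 the policy and the update of the social belief. Learning and its speed are analyzed in Section 4. Section 5 constructs the systems that herd, and Section 6 concludes.

## 2. Problem formulation

Agents $A_n$, $n\in\mathbb N^+$, act one at a time. The state is $\theta\in\Theta\subset\mathbb R^d$, $d\ge1$, and the common prior is $\Pi$. Given $\theta$, the private observations $y_n$ are independent, with density $\phi_\theta$ with respect to a probability measure $\mu$. Agent $A_n$ knows $y_n$ and $\alpha_{1:n-1}$, and it broadcasts a decision $\alpha_n\in\Theta$.

Each agent is independently irrational with probability $\xi\in[0,1)$, in which case it draws $\alpha_n$ from a distribution $\eta$. The agents know $\xi$ and $\eta$, but not who is irrational.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and $B(\theta,r)$ for a Euclidean ball intersected with $\Theta$. The model is called *regular* if the following conditions hold.

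- **(R1)** $\Theta$ is a union of finitely many disjoint compact convex sets with nonempty interiors. These sets may be viewed as composite hypotheses.
- **(R2)** The LLRs are bounded: $1/b\le\phi_\theta\le b$ for some $b$ and all $\theta$.
- **(R3)** The map $\theta\mapsto\phi_\theta\in L^2(\mu)$ is one-to-one and $C^1$, with gradient $\dot\phi_\theta$. The Fisher information $\mathcal I(\theta)=\int\dot\phi_\theta\dot\phi_\theta^\top/\phi_\theta\,d\mu$ is nonsingular everywhere.
- **(R4)** The Lebesgue density of $\Pi$ is bounded above and away from zero, and that of $\eta$ is bounded.

We assume regularity throughout. In particular, $\Pi(B(\theta,r))$ is within constant factors of $r^d$ for $r\le1$.

Let $P_\theta$ be the law of the system in state $\theta$. For a probability measure $\nu$ on $\Theta$, let $P_\nu=\int P_\theta\,d\nu$, and put $P=P_\Pi$. Let $\mathcal F_n=\sigma(\alpha_{1:n})$, and let $\mathbb E_n$ denote expectation under $P$ given $\mathcal F_n$.

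The *social belief* $\pi_n$ is the posterior of $\theta$ given $\alpha_{1:n}$. A state $\theta_0$ is *exceptional* if $\pi_n$ fails, with positive $P_{\theta_0}$-probability, to converge weakly to the point mass $\delta_{\theta_0}$. The exceptional states form a Borel set $E$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on time or on the states.

## 3. The decision making policy

Let $p_n=\int\phi_\theta\,\pi_n(d\theta)$. As in [4, 5], a rational agent draws its decision from its private belief:
$$\alpha_{n+1}\sim \frac{\phi_\alpha(y_{n+1})}{p_n(y_{n+1})}\,\pi_n(d\alpha).$$
Under $P$, the law of $\alpha_{n+1}$ given $\mathcal F_n$ is then $Q_n=(1-\xi)\pi_n+\xi\eta$. Define
$$\ell_n=\frac{d\pi_n}{d\Pi},\qquad \rho_n=\frac{(1-\xi)\ell_n}{(1-\xi)\ell_n+\xi\,d\eta/d\Pi},\qquad X_n(\alpha)=\rho_n(\alpha)\,\frac{\phi_\alpha-p_n}{p_n}.$$
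Here $\rho_n(\alpha)$ is the probability that the decision $\alpha$ came from a rational agent. We have $\int X_n\,dQ_n=0$ and $\langle X_n(\alpha),p_n\rangle=0$. When the argument is omitted, $X_n$ means $X_n(\alpha_{n+1})$.

In state $\theta$, the next decision has the following density with respect to $Q_n$, which is the action likelihood:
$$h_n(\alpha,\theta)=1+\langle X_n(\alpha),\phi_\theta\rangle\in[b^{-2},b^2].$$
The social belief is updated by $\ell_{n+1}(\theta)=\ell_n(\theta)h_n(\alpha_{n+1},\theta)$. Hence $\ell_n(\nu):=\int\ell_n\,d\nu$ equals $dP_\nu/dP$ on $\mathcal F_n$. Since $\log\ell_n$ is $Cn$-Lipschitz and $\int\ell_n\,d\Pi=1$,
$$\ell_n(\theta)\le Cn^d\quad\text{for all }\theta\text{ and }n\ge1.\tag{1}$$

We measure the information that the decisions carry in a direction $v\in L^2(\mu)$ by the quadratic forms
$$I_n(v)=\mathbb E_n\langle X_n,v\rangle^2=(1-\xi)\int\rho_n(\alpha)\,\langle\phi_\alpha-p_n,v/p_n\rangle^2\,\pi_n(d\alpha),\qquad T_n(v)=\sum_{k<n}I_k(v).\tag{2}$$

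Two lower bounds will be used repeatedly. Let $g(x)=x^2/(1+x)$, which is convex and increasing. By (R4) and the Cauchy–Schwarz inequality,
$$\tilde\pi_n(B):=\int_B\rho_n\,d\pi_n\ \ge\ c\int_Bg(\ell_n)\,d\Pi\ \ge\ \frac c2\,\pi_n(B)^2.\tag{3}$$
Next, if $\|\phi_\alpha-p_n-v\|\le\|v\|/(2b^2)$ for all $\alpha\in B$, then the inner product in the integral in (2) is at least $\|v\|^2/(2b)$ on $B$. In that case,
$$I_n(v)\ge c\|v\|^4\,\tilde\pi_n(B).\tag{4}$$

## 4. Analysis

### 4.1. The information in the decisions

We first show that information accumulates at rate at most $\sqrt n$ in every fixed direction. The proof tracks the posterior covariance, as one does in stochastic localization [15], and then uses the moment argument of Khas'minskii [16].

**Lemma 1.** *For $\|v\|\le1$, $n\ge1$ and $x\ge1$, we have $P\big(T_n(v)>34b\sqrt{nx}\big)\le e^{-x}$.*

*Proof:* Let $\Sigma_k$ be the covariance operator of $\phi_\theta$ under $\pi_k$. For $s>0$, put
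$$\Psi_k=\max_{f\in L^2(\mu)}\big\{2\langle f,v\rangle-\langle f,\Sigma_kf\rangle-s\langle f,p_kf\rangle\big\}\in[0,b/s].$$
The maximizer $f$ satisfies $v=\Sigma_kf+sp_kf$ and $\langle f,\Sigma_kf\rangle\le\Psi_k$.

Under $P$, the sequence $p_k$ is a martingale with increments $\Sigma_kX_k$. The law of total variance gives
$$\mathbb E_k\langle f,\Sigma_{k+1}f\rangle=\langle f,\Sigma_kf\rangle-I_k(\Sigma_kf).$$
Using the same $f$ at time $k+1$, we obtain $\mathbb E_k\Psi_{k+1}-\Psi_k\ge I_k(\Sigma_kf)$. Also, (2) gives $I_k(p_kf)\le\langle f,\Sigma_kf\rangle\le b/s$. Therefore
$$I_k(v)\le2(\mathbb E_k\Psi_{k+1}-\Psi_k)+2bs.$$
Summing over $m$ steps with $s=m^{-1/2}$ yields
$$\mathbb E_k\big[T_{k+m}(v)-T_k(v)\big]\le4b\sqrt m.\tag{5}$$

Let $S=T_{k+m}(v)-T_k(v)$. Bound $S^j$ by $j!$ times the sum of products over ordered times, and apply (5) successively, starting from the last time. This gives $\mathbb E_kS^j\le j!(4b\sqrt m)^j$, so $\mathbb E_k\exp(S/(8b\sqrt m))\le2$. Consequently,
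$$\mathbb E\exp\big(T_n(v)/(8b\sqrt m)\big)\le2^{\lceil n/m\rceil}.$$
For $x\le n$, take $m=\lceil n/x\rceil\le 2n/x$. Then $P(T_n(v)>24bx\sqrt m)\le2^{2x}e^{-3x}\le e^{-x}$, which gives the claim. For $x>n$, it suffices to note that $T_n(v)\le4bn$, by (5) with $m=1$. $\square$

The next lemma relates information to likelihood ratios. Let $p_k^\nu=\int\phi_\theta\ell_k(\theta)\,d\nu/\ell_k(\nu)$.

**Lemma 2.** *Let $R_n=\ell_n(\nu')/\ell_n(\nu)$ and $V_n=\sum_{k<n}I_k(p_k^{\nu'}-p_k^\nu)$. Under $P_\nu$, the process $R_n$ is a martingale, and $R_n^{1/2}e^{cV_n}$ and $R_n^{-1}e^{-CV_n}$ are supermartingales. If $\nu=\delta_\theta$ and $\nu'=\delta_{\theta'}$, then $R_n^se^{-Cs^2V_n}$ is a supermartingale for $1\le|s|\le1/|\theta-\theta'|$.*

*Proof:* We have $R_{k+1}/R_k=1+u\in[b^{-4},b^4]$, where
$$u=\frac{\langle X_k,p_k^{\nu'}-p_k^\nu\rangle}{1+\langle X_k,p_k^\nu\rangle}.$$
Under $P_\nu$ and given $\mathcal F_k$, the variable $u$ has mean zero and variance within constant factors of $V_{k+1}-V_k$. On its range, $(1+u)^{1/2}\le1+u/2-cu^2$ and $(1+u)^{-1}\le1-u+Cu^2$. For point masses, $|su|\le C$, so $(1+u)^s\le1+su+Cs^2u^2$. Taking conditional expectations proves the claims. $\square$

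Fix $\varepsilon\in(0,1/4)$. We call $\theta$ *flat at time $n$* if $|\log\ell_n(\theta')-\log\ell_n(\theta)|\le1$ for all $\theta'\in B(\theta,n^{-1/4-\varepsilon})$. For a large constant $C_0$, let $D_n$ be the event that
$$T_n(\phi_\theta-\phi_{\theta'})\le C_0\sqrt{n\log n}\,|\theta-\theta'|^2+C_0/n\quad\text{for all }\theta,\theta'.$$

**Lemma 3.** *For every $\theta_0$ and $n\ge2$,*
$$P_{\theta_0}(D_n^c)+P_{\theta_0}(\theta_0\text{ is not flat at time }n)\le Cn^{-d-2},\qquad \mathbb E_{\theta_0}\,\pi_n(\text{not flat})\le Cn^{-2}.$$

*Proof:* Apply Lemma 1 with $x=(4d+2)\log n$ to the $O(n^{2d})$ pairs of a $1/n$-net of $\Theta$. The resulting bounds extend to all pairs, because $T_n^{1/2}$ is a seminorm and $T_n(v)\le4bn\|v\|^2$. Thus $P(D_n^c)\le Cn^{-2d-2}$, and (1) gives the bound on $P_{\theta_0}(D_n^c)$.

Let $\theta'\in B(\theta_0,n^{-1/4-\varepsilon})$ and $s=\pm n^{\varepsilon/2}$. On $D_n$, we have $s^2T_n(\phi_{\theta'}-\phi_{\theta_0})\le C$. By Lemma 2 and Markov's inequality,
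$$P_{\theta_0}\big(D_n,\ |\log\ell_n(\theta')-\log\ell_n(\theta_0)|>1/2\big)\le C\exp(-n^{\varepsilon/2}/2).$$
Since $\log\ell_n$ is $Cn$-Lipschitz, a union bound over a $c/n$-net of the ball proves the first claim. Finally, by (1),
$$\mathbb E_{\theta_0}\pi_n(\text{not flat})\le Cn^d\int P_\theta(\theta\text{ is not flat at time }n)\,d\Pi\le Cn^{-2}.\qquad\square$$

### 4.2. Approaching the true state

By (R3) and compactness, we can choose $\delta_1>0$ with two properties. The convex pieces of $\Theta$ are more than $2\delta_1$ apart, and
$$\big\langle \mathbf e^\top\dot\phi_\alpha,(\phi_\theta-\phi_{\theta_0})/p\big\rangle\ge c|\theta-\theta_0|,\qquad \mathbf e=\frac{\theta-\theta_0}{|\theta-\theta_0|},\tag{6}$$
whenever $\alpha,\theta\in B(\theta_0,2\delta_1)$, $\theta\ne\theta_0$ and $1/b\le p\le b$. We then choose $\delta>0$ such that $\|\phi_\theta-\phi_{\theta'}\|\ge4b^2\delta$ whenever $|\theta-\theta'|\ge\delta_1$. Neither number depends on $\theta_0$.

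For a true state $\theta_0$, write $U=B(\theta_0,\delta_1)$, $W=\Theta\setminus U$ and $v_\theta=\phi_\theta-\phi_{\theta_0}$. We call a time $k$ *good* if $\|p_k-\phi_{\theta_0}\|\le\delta$. Partition $W$ into finitely many Borel sets $W_i$ whose images under $\phi$ have diameter at most $\delta$. By (4), at every good time,
$$I_k(v_\theta)\ge c\,\tilde\pi_k(W_i)\quad\text{for all }\theta\in W_i.\tag{7}$$

**Lemma 4.** *For every $\theta_0$, the following holds $P_{\theta_0}$-almost surely on the event that the good times do not have density zero. For every $\varepsilon>0$,*
$$\pi_n\big\{\theta:\ n^{-1/4-\varepsilon}\le|\theta-\theta_0|\le n^{-1/4+\varepsilon}\big\}\to1,\tag{8}$$
*and for all large $n$,*
$$T_n(v_\theta)\ge n^{1/2-\varepsilon}|\theta-\theta_0|^2\quad\text{for all }\theta\in U.\tag{9}$$

*Proof:* Fix $\varepsilon<1/(15d)$. Put $L_n(\theta)=\ell_n(\theta)/\ell_n(\theta_0)$ and $Z_n(B)=\int_BL_n\,d\Pi$, so that $\pi_n(B)=Z_n(B)/Z_n(\Theta)$. We begin with three facts that hold almost surely.

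(a) By Lemma 3 and the Borel–Cantelli lemma, $\pi_n(\text{not flat})\to0$, and for large $n$ the event $D_n$ occurs and $\theta_0$ is flat. Hence $Z_n(\Theta)\ge cn^{-d/4-d\varepsilon}$ and $\pi_n(B(\theta_0,n^{-1/4-2\varepsilon}))\to0$.

(b) By Lemma 2, $\int L_n^{1/2}e^{cT_n(v_\theta)}d\Pi$ is a nonnegative supermartingale, so it is bounded. By (1), $\ell_n\le Cn^dL_n^{1/2}$. Thus, for large $n$,
$$\pi_n\{\theta:\ T_n(v_\theta)\ge\log^2n\}\le n^{-2}.\tag{10}$$

(c) For fixed $B$, the process $Z_n(B)$ is a nonnegative martingale. After any stopping time, it grows by a factor $j^2$ with probability at most $j^{-2}$. Hence, for all large $j$, we have $\sup_nZ_n(B(\theta_0,2^{-j}))\le Cj^22^{-jd}$. Also, for all large $j$, once $Z_n(W)$ has fallen below $2^{-j}$, it never exceeds $j^22^{-j}$.

Call $n$ *favorable* if $[n,2n)$ contains at least $n^{1-\varepsilon}$ good times. On the event in the lemma, there are arbitrarily large favorable $n$. Take a sufficiently large one.

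A good time with $\pi_k(W)>n^{-1/5}$ adds at least $cn^{-2/5}$ to one of the sums $T_{2n}(v_{\theta_i})$, where the $\theta_i\in W_i$ are fixed. This follows from (3) and (7). By $D_{2n}$, there are at most $n^{9/10+o(1)}$ such times before $2n$. So at least $n^{1-\varepsilon}/2$ times $k\in[n,2n)$ satisfy $\pi_k(W)\le n^{-1/5}$.

Consider such a time $k$, and fix $\theta\in U$. Put $r=k^{-1/4-\varepsilon}$ and $F(\alpha)=\langle\phi_\alpha-p_k,v_\theta/p_k\rangle$. For $\alpha\in U$, the set $B(\alpha,r)$ contains a full Euclidean ball of radius $cr$. By (6), $F$ has slope at least $c|\theta-\theta_0|$ in a fixed direction on this ball. If $\alpha$ is flat, it follows that
$$\int_{B(\alpha,r)}g(\ell_k)F^2\,d\Pi\ge c\,g(\ell_k(\alpha))\,r^{d+2}|\theta-\theta_0|^2.$$
Integrate with respect to $\Pi$ over the flat $\alpha\in U$, which have $\pi_k$-mass at least $1/2$. By Fubini's theorem, (2) and (3), we obtain $I_k(v_\theta)\ge cr^2|\theta-\theta_0|^2$. If $k^*$ is the last such time, then
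$$T_m(v_\theta)\ge cn^{1/2-3\varepsilon}|\theta-\theta_0|^2\quad\text{for all }\theta\in U,\ m\ge k^*.\tag{11}$$

Let $B=B(\theta_0,n^{-1/4+2\varepsilon})$. By (10) and (11), $\pi_m(U\setminus B)\le n^{-2}$ for $k^*\le m<4n$. In particular, $\pi_{k^*}(B)\ge1/2$. By (c),
$$Z_{k^*}(W)\le2n^{-1/5}Z_{k^*}(B)\le n^{-1/5-d/4+2d\varepsilon+o(1)},$$
and a bound of the same form holds at all later times. By (a), $\pi_m(W)\le n^{-1/5+3d\varepsilon+o(1)}$ for $2n\le m<4n$, and this bound tends to zero.

Thus $\pi_m(B)=1-o(1)$ throughout $[2n,4n)$. All these times are good, so $2n$ is favorable and the argument repeats. Since $\varepsilon$ can be arbitrarily small, (8) and (9) follow. $\square$

It remains to show that the good times cannot be rare. This is where the number four enters.

**Lemma 5.** *Let $\nu$ be a probability measure with $\nu(B(\theta,r))\le Cr^{d-4}$ for all $\theta$ and $r\le1$. Suppose that the image of its support under $\phi$ has diameter at most $\delta/(8b^2)$. Then, for $\nu$-almost every $\theta_0$, the good times have density zero with $P_{\theta_0}$-probability zero.*

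*Proof:* Call $k$ *bad* if $\|p_k-p_k^\nu\|>\delta/2$. A time that is not bad is good for every state in the support of $\nu$. It therefore suffices to show that the event $G$ on which the bad times have density one is $P_\nu$-null.

For $k\ge3$, let $r_k=(k\log k)^{-1/4}$. Draw $\theta$ from $\nu$, and then $\theta'$ from $\Pi$ conditioned on $B(\theta,r_k)$. The law $\nu_k$ of $\theta'$ satisfies
$$\nu_k\le Cr_k^{-4}\,\Pi.\tag{12}$$
Let $R_k=\ell_k(\nu_k)/\ell_k(\nu)$ and $A=\{R_k<1/M\}$, so that $P_{\nu_k}(A)\le1/M$. On $D_k$, we have $T_k(\phi_\theta-\phi_{\theta'})\le C$. Lemma 2 and the Cauchy–Schwarz inequality give
$$P_\theta(A\cap D_k)\le P_{\theta'}(A)^{1/2}\,\mathbb E_\theta\big[\ell_k(\theta)/\ell_k(\theta');D_k\big]^{1/2}\le CP_{\theta'}(A)^{1/2}.$$
Averaging over $(\theta,\theta')$ and using Lemma 3, we get $P_\nu(R_k<1/M)\le CM^{-1/2}+o(1)$.

Give time $k$ the weight $r_k^4$. These weights decrease and have an infinite sum. By Fatou's lemma, the lower weighted density of $\{k:R_k<1/M\}$ has expectation at most $CM^{-1/2}$. Almost surely, it is therefore below $1/2$ for some $M$. On $G$, summation by parts shows that the bad times have weighted density one. Hence, almost surely on $G$, there is an $M$ with
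$$\sum_{k\text{ bad},\ R_k\ge1/M}r_k^4=\infty.\tag{13}$$

Let $V_n=\sum_{k<n}I_k(p_k^\nu-p_k)$. Lemma 2 with $\nu'=\Pi$ shows that $\inf_k\ell_k(\nu)e^{-c_1V_k}>0$ almost surely, for a constant $c_1>0$. At a large bad time, (4) applies with $v=p_k^\nu-p_k$ and $B$ the support of $\nu_k$. By (3), (12) and Jensen's inequality,
$$V_{k+1}-V_k\ge cr_k^4\int g(\ell_k)\,d\nu_k\ge cr_k^4\,g\big(R_k\ell_k(\nu)\big).$$
At the large times counted in (13), the product $e^{-c_1V_k}(V_{k+1}-V_k)$ is therefore at least a positive random constant times $r_k^4$. But these products have a finite sum, since $V_k$ is nondecreasing with bounded increments. This contradicts (13), so $P_\nu(G)=0$. $\square$

### 4.3. Asymptotic learning

**Theorem 1.** *Consider a regular model and any $\xi\in[0,1)$. If $d\le4$, then $E$ is empty. If $d\ge5$, then $E$ has zero $(d-4)$-dimensional Hausdorff measure. For every $\theta_0\notin E$, the convergence (8) holds $P_{\theta_0}$-almost surely for all $\varepsilon>0$.*

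*Proof:* If $d\le4$, every point mass satisfies the hypotheses of Lemma 5. Lemma 4 then shows that no state is exceptional.

Let $d\ge5$. Frostman's lemma [17, Theorem 8.8] states that a Borel set of positive $s$-dimensional Hausdorff measure supports a nonzero finite measure $\nu$ with $\nu(B(\theta,r))\le r^s$. Suppose that this applies to $E$ with $s=d-4$. Restrict $\nu$ to a sufficiently small ball of positive measure, and normalize it. By Lemmas 5 and 4, $\nu$-almost every state lies outside $E$, which is a contradiction.

Finally, if $\theta_0\notin E$, then almost surely all large times are good, and Lemma 4 applies. $\square$

### 4.4. The speed of learning

**Theorem 2.** *In a regular model, let $\theta_0\notin E$ be an interior point of $\Theta$. Suppose that $\theta\mapsto\phi_\theta\in L^2(\mu)$ is $C^2$ near $\theta_0$ and that the prior density is continuous at $\theta_0$. Put $m_n=\sqrt{2(1-\xi)n}$. Then there are $\mathcal F_n$-measurable centers $\hat\theta_n$ such that, $P_{\theta_0}$-almost surely,*
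$$\big\|\pi_n-\mathcal N\big(\hat\theta_n,\ (m_n\mathcal I(\theta_0))^{-1}\big)\big\|_{\rm TV}\to0.$$
*Moreover, $\sqrt{m_n}(\hat\theta_n-\theta_0)$ converges in distribution to $\mathcal N(0,\mathcal I(\theta_0)^{-1})$.*

*Proof:* We work under $P_{\theta_0}$. After a linear change of coordinates, $\mathcal I(\theta_0)$ is the identity. Write $\dot\phi=\dot\phi_{\theta_0}$. Fix any $\varepsilon\in(0,1/12)$, and put
$$B_n=B(\theta_0,n^{-1/4+\varepsilon}),\qquad\omega_n=\tilde\pi_n(B_n^c)+\pi_n(B_n^c)^2.$$

*Step 1: distant states.* By (9) and (10), $\pi_n(U\setminus B_n)\le n^{-2}$ for large $n$. All large times are good. So by (7) and (10), whenever $\sum_{k<n}\tilde\pi_k(W_i)$ exceeds a large multiple of $\log^2n$, its next term is at most $n^{-2}$. With (3), this gives
$$\sum_{k<n}\omega_k=O(\log^2n).\tag{14}$$

*Step 2: Gaussian shape.* The variables $Y_k=X_k/h_k(\alpha_{k+1},\theta_0)$ are bounded martingale differences, and $L_n(\theta)=\prod_{k<n}(1+\langle Y_k,v_\theta\rangle)$. Let $S_n=\sum_{k<n}\langle Y_k,\dot\phi\rangle\in\mathbb R^d$, and let $J_n$ be the sum of the conditional covariance matrices of its increments.

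The conditional mean of $\|Y_k\|^2$ is at most $C(k^{-1/2+2\varepsilon}+\omega_k)$. Since $\varepsilon$ is arbitrary, these means sum to at most $n^{1/2+o(1)}$. The convergence theorem for square-integrable martingales and Kronecker's lemma now give
$$\Big\|\sum_{k<n}Y_k\Big\|\le n^{1/4+o(1)},\qquad\sum_{k<n}\|Y_k\|^2\le n^{1/2+o(1)},\qquad\sum_{k<n}\langle Y_k,\dot\phi\rangle\langle Y_k,\dot\phi\rangle^\top=J_n+O(n^{1/4+o(1)}).$$
Expand the logarithm, and use $v_\theta=(\theta-\theta_0)^\top\dot\phi+O(|\theta-\theta_0|^2)$. Uniformly on $B_n$,
$$\log L_n(\theta)=(\theta-\theta_0)^\top S_n-\tfrac12(\theta-\theta_0)^\top J_n(\theta-\theta_0)+O(n^{-1/4+3\varepsilon+o(1)}).$$
Letting $\theta\to\theta_0$ in (9), and using the upper bound above, we see that all eigenvalues of $J_n$ are $n^{1/2+o(1)}$. Put $\hat\theta_n=\theta_0+J_n^{-1}S_n$. The Gaussian $\mathcal N(\hat\theta_n,J_n^{-1})$ has superpolynomially small mass outside $B_n$. Hence
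$$\frac{d\pi_n}{d\mathcal N(\hat\theta_n,J_n^{-1})}\to1\quad\text{uniformly on }B_n.\tag{15}$$

*Step 3: the precision.* Let $\lambda_k$ be the least eigenvalue of $J_k$. We have
$$J_{k+1}-J_k=(1-\xi)\int\frac{\rho_k(\alpha)}{h_k(\alpha,\theta_0)}\,z(\alpha)z(\alpha)^\top\pi_k(d\alpha),\qquad z(\alpha)=\langle\phi_\alpha-p_k,\dot\phi/p_k\rangle.$$
The set $B_k^c$ contributes $O(\omega_k)$. On $B_k$, we have $h_k(\alpha,\theta_0)\to1$ uniformly. By (15) and $p_k\to\phi_{\theta_0}$, we also have there
$$z(\alpha)=\alpha-\hat\theta_k+o\big(|\alpha-\hat\theta_k|+\lambda_k^{-1/2}\big)+O(\sqrt{\omega_k}).$$
Furthermore, $\rho_k\to1$ in $\pi_k$-probability, because $\pi_k(\ell_k\le M)\le M\Pi(B_k)+\pi_k(B_k^c)\to0$ for every $M$. We integrate using (15), and bound the cross term by $2\sqrt{\omega_k/\lambda_k}\le1/(\lambda_k\log k)+\omega_k\log k$. In operator norm, this gives
$$J_{k+1}=J_k+(1-\xi)J_k^{-1}+o(1/\lambda_k)+O(\omega_k\log k).\tag{16}$$

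The function $x+(1-\xi)/x$ is increasing for $x\ge1$. Thus (16) implies
$$\lambda_{k+1}^2\ge\lambda_k^2+2(1-\xi)-o(1)-C\lambda_k\omega_k\log k.$$
By (14), $\lambda_n\ge(1-o(1))m_n$. Summing the norms of the increments in (16), we then bound the largest eigenvalue of $J_n$ by
$$\sum_{1\le k<n}\frac{1-\xi+o(1)}{m_k}+O(\log^3n)=(1+o(1))m_n.$$
So $J_n/m_n$ tends to the identity, and (15) proves the first claim. The second follows from the martingale central limit theorem [18, Corollary 3.1], since $S_n$ has bounded increments and $J_n/m_n$ has a deterministic limit. $\square$

The limiting covariance is the one that $m_n$ public observations would produce. It depends on $\xi$ but not on $\eta$, which parallels the simulations in [5].

## 5. Systems that herd

Let $d\ge5$. Let $\psi:[-1,1]^d\to[-1,1]^d$ be a $C^1$ map such that, for some $\kappa>4$,
$$\operatorname{vol}\{u:|\psi(u)|\le r\}=O(r^\kappa)\quad\text{as }r\to0.\tag{17}$$
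The simplest example is $\psi(u)=u$.

An observation is a triple $(j,i,z)\in\{0,1\}\times\{1,\dots,d\}\times[0,2\pi)$, and $\mu$ is uniform. For small $a,\zeta>0$, consider two composite hypotheses:
$$\begin{aligned}
\mathcal H_0:&\quad \phi_t(0,i,z)=1, &&\phi_t(1,i,z)=1+\tfrac12\sin(z+t_i), &&t\in\mathbb R^d,\ |t|\le a,\\
\mathcal H_1:&\quad \phi_u(0,i,z)=(2-\zeta)\big(1+\tfrac12u_i\cos z\big), &&\phi_u(1,i,z)=\zeta\big(1+\tfrac12\psi_i(u)\cos z\big), &&u\in[-1,1]^d.
\end{aligned}$$
We place the two parameter sets apart in $\mathbb R^d$. Then (R1)–(R3) hold. When $\psi(u)=0$, the state $u$ is at the same Kullback–Leibler divergence from all states of $\mathcal H_0$. Decisions that compare only those states therefore give little evidence that $\mathcal H_0$ is false.

**Theorem 3.** *Let $d\ge5$ and $\xi\in[0,1)$, and assume (17). There are $a,\zeta>0$ with the following property. For every prior with a positive $C^2$ density, every $\eta$ with a bounded density, and every $u_0\in\mathcal H_1$ with $\psi(u_0)=0$,*
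$$P_{u_0}\Big(\sum_n\pi_n(\mathcal H_1)<\infty\Big)>0.$$
*Almost surely on this event, only finitely many rational agents choose a state in the true hypothesis $\mathcal H_1$.*

*Proof:* In this proof, $c$, $C$ and the constants in $O(\cdot)$ depend only on $d$ and $\xi$. Constants marked with an asterisk may depend on the whole model.

Let $\phi_0$ and $\dot\phi_0$ refer to $t=0$, and put $w_k=\pi_k(\mathcal H_1)$. All densities are at most $3$, and they are at least $1/2$ on $\{j=0\}$. Hence $h_k\ge1/24$. If $w_k\le1/2$, then $p_k\ge1/4$. On $\mathcal H_0$, the Fisher information is a constant $\iota>0$ times the identity. Define
$$x_k=\langle X_k,\dot\phi_0\rangle,\qquad \Gamma_n=\sum_{k<n}\mathbb E_kx_kx_k^\top,\qquad\tau_n=\sum_{k<n}\mathbb E_k\|X_k\|^2,\qquad\chi_u=\phi_u-\zeta\psi(u)^\top\dot\phi_0.$$
Let $M_n$ be the largest of the norms of the three $P$-martingales
$$\sum_{k<n}X_k,\qquad\sum_{k<n}x_kx_k^\top-\Gamma_n,\qquad\sum_{k<n}\|X_k\|^2-\tau_n.$$

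Choose $\beta,\gamma\in(0,1/6)$ with $\kappa(1/4-\beta)\ge1+2\gamma$. We consider the following conditions at time $k$:
$$\lambda_{\min}(\Gamma_k)\ge c_0\sqrt k,\qquad\tau_k\le K\sqrt k,\qquad\sup_uT_k(\chi_u)\le k^\beta,\tag{18}$$
$$M_k\le k^{1/3},\qquad w_k\le k^{-1-\gamma},\qquad\|p_k-\phi_0\|\le a^2-k^{-1/8}.\tag{19}$$
The constants are chosen in the order $c_0$, $K$, $a$, $\zeta$, and the first two depend only on $d$ and $\xi$. We show that these conditions can persist under $P$, and then transfer this to $P_{u_0}$.

*Step 1: little information in the directions $\chi_u$.* Suppose that $w_k\le1/2$. The function $\chi_u$ equals $\zeta$ on $\{j=1\}$, and $\int_{j=1}\log\phi_t\,d\mu$ does not depend on $t$. Also,
$$\phi_t/p_k=1+\log\phi_t-\log p_k+O\big((\phi_t-p_k)^2\big).$$
Hence $\langle\phi_\alpha,\chi_u/p_k\rangle$ differs from a constant by at most $Cf(\alpha)$, where $f(\alpha)=\zeta\|\phi_\alpha-p_k\|^2+1_{\mathcal H_1}(\alpha)$. By (2),
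$$\sup_uI_k(\chi_u)\le C\int\rho_kf^2\,d\pi_k+C\Big(\int f\,d\pi_k\Big)^2.\tag{20}$$

*Step 2: two probability bounds.* The increments of the three martingales have conditional variances at most $C_*(\tau_{k+1}-\tau_k)$. Stop them just before $\tau$ exceeds $K\sqrt{2n}$. Doob's inequality gives
$$P\big(M_k>n^{1/3}\text{ and }\tau_k\le K\sqrt{2n}\text{ for some }k\le2n\big)\le C_*n^{-1/6}.\tag{21}$$

Let $G_n$ be the event that (18) holds at time $n$. If $|\psi(u)|>n^{-1/4+\beta}$ and $n$ is large, then on $G_n$,
$$T_n(\phi_u)\ge\tfrac12\zeta^2c_0n^{2\beta}-n^\beta\ge n^\beta.$$
Apply Lemma 2 with $\nu=\Pi$ and $\nu'=\delta_u$, noting that $I_k(\phi_u-p_k)=I_k(\phi_u)$. With (1), it gives $\mathbb E[\ell_n(u);G_n]\le C_*n^{d/2}e^{-c_*n^\beta}$. By (17), the remaining $u$ have prior mass at most $C_*n^{-1-2\gamma}$. Thus $\mathbb E[w_n;G_n]\le C_*n^{-1-2\gamma}$. Since $w_k$ is a $P$-martingale,
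$$P\big(G_n,\ w_k>(2n)^{-1-\gamma}\text{ for some }k\ge n\big)\le C_*n^{-\gamma}.\tag{22}$$

*Step 3: the conditions can hold forever under $P$.* By Theorem 1, almost every $t\in\mathcal H_0$ with $|t|\le a^3$ is nonexceptional. For such a $t$, the proof of Theorem 2 applies under $P_t$. In the present coordinates, it gives $J_n/m_n\to\iota\,\mathrm{Id}$.

By (14) and (15), we have $\tau_n\le C\sqrt n$ for large $n$. For a unit vector $\mathbf e$, small $a$ and large $n$,
$$(\mathbf e^\top\Gamma_n\mathbf e)^{1/2}\ge T_n(\mathbf e^\top\dot\phi_t)^{1/2}-C|t|\tau_n^{1/2}\ge(\mathbf e^\top J_n\mathbf e/24)^{1/2}-C|t|\tau_n^{1/2}\ge cn^{1/4}.$$
By (20), eventually $\sup_uI_k(\chi_u)\le C(k^{-1+4\varepsilon}+\omega_k)$, and we may take $4\varepsilon<\beta$. So (18) holds at all large times, provided $c_0$ is small and $K$ is large. The last condition of (19) also holds eventually, since $p_k\to\phi_t$.

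Integrating over $t$, these statements hold with positive $P$-probability. The bounds (21) and (22) are summable over powers of two, so the Borel–Cantelli lemma supplies the other two conditions of (19).

We can therefore fix a large $N$ with the following property. If $\sigma$ is the first time $k\ge N$ at which (18) or (19) fails, then
$$P(\sigma=\infty)>0.\tag{23}$$

*Step 4: condition (18) propagates.* Let $k<\sigma$ exceed a sufficiently large deterministic time. Let $q$ be the density of $\pi_k(\cdot\mid\mathcal H_0)$, and let $\bar t$ be its mean. For $N\le l<k$, we have $h_l(\alpha_{l+1},t)=1+O(a\|X_l\|)$, and hence
$$\nabla_t^2\log h_l(\alpha_{l+1},t)=\langle X_l,\ddot\phi_t\rangle-x_lx_l^\top+O(a\|X_l\|^2).$$
The prior and the times before $N$ contribute a bounded amount to the Hessian of $\log q$. Therefore $-\nabla^2\log q=\Gamma_k+O(k^{1/3}+aK\sqrt k)$. For small $a$,
$$\tfrac12\Gamma_k\preceq-\nabla^2\log q\preceq2\Gamma_k.\tag{24}$$

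The Brascamp–Lieb inequality [19] states that $\operatorname{Var}_qF\le\lambda^{-1}\mathbb E_q|\nabla F|^2$ when $q$ has convex support and $-\nabla^2\log q\succeq\lambda\,\mathrm{Id}$. Applied to the coordinates and then to $|t-\bar t|^2$, it gives $\mathbb E_q|t-\bar t|^2\le C/\sqrt k$ and $\mathbb E_q|t-\bar t|^4\le C/k$. With (19) and (20), we obtain
$$\int\|\phi_\alpha-p_k\|^2\,d\pi_k\le\frac C{\sqrt k},\qquad\sup_uI_k(\chi_u)\le\frac{C\zeta^2}k+Ck^{-1-\gamma}.\tag{25}$$
The constants here do not depend on $K$. For large $K$, the last two conditions of (18) thus hold at time $k+1$.

For the first condition, fix a unit vector $\mathbf e$. Put $r=(\mathbf e^\top\Gamma_k^{-1}\mathbf e)^{1/2}$ and $\mathbf v=\Gamma_k^{-1}\mathbf e/r$. Then $\mathbf e^\top\mathbf v=r$, $\mathbf v^\top\Gamma_k\mathbf v=1$ and $|\mathbf v|\le a/2$. By (24),
$$q(t+s\mathbf v)+q(t-s\mathbf v)\ge2q(t)/e\quad\text{for }|t|\le a/2,\ 0\le s\le1.$$
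Integrate over $s$ and over the slab $D=\{|t|\le a/2,\ |\mathbf e^\top(t-\bar t)|\le r/20\}$. Each point belongs to $D+s\mathbf v$ for a set of $s$ of length at most $1/10$, so $q(D)\le e/20$.

By (19), (25) and Chebyshev's inequality, the states outside $\{t\in\mathcal H_0:|t|\le a/2\}$ have $\pi_k$-mass at most $1/10$ when $a$ is small. Also, $\pi_k(\rho_k\le(1-\xi)/4)\le1/4$, because $(1-\xi)\pi_k=\rho_kQ_k$. On a part of $\mathcal H_0$ of mass at least $1/2$, we therefore have both $\rho_k>(1-\xi)/4$ and $|\mathbf e^\top(t-\bar t)|>r/20$.

For $t\in\mathcal H_0$, Taylor expansion gives
$$\langle\phi_t-p_k,\dot\phi_0/p_k\rangle=\iota\,(t-\bar t)+O\big(a|t-\bar t|+ak^{-1/4}\big).$$
Substituting in (2), we find
$$\Gamma_{k+1}\succeq\Gamma_k+c_2\Gamma_k^{-1}-Ca^2k^{-1/2}\,\mathrm{Id},$$
where $c_2>0$ does not depend on $c_0$ or $K$. If $c_0^2\le c_2$ and $a$ is small, then
$$\lambda_{\min}(\Gamma_{k+1})\ge c_0\sqrt k+\frac{c_2/c_0-Ca^2}{\sqrt k}\ge c_0\sqrt{k+1}.$$

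*Step 5: late failures are unlikely under $P$.* Let $n$ be a large power of two, and suppose that $n<\sigma\le2n$. By Step 4, (18) still holds at time $\sigma$, so (19) fails. Failures of its first two conditions are covered by (21) and (22).

A failure of the third implies $\|p_\sigma-p_{n/2}\|\ge cn^{-1/8}$. Since $p_k=\mathbb E_k\phi_\theta$, Doob's inequality and (25) at time $n/2$ bound the probability of this by $Cn^{-1/4}$. Hence
$$P(n<\sigma\le2n)\le C_*n^{-\gamma}.\tag{26}$$

*Step 6: change of measure.* Since $\psi(u_0)=0$, we have $\phi_{u_0}=\chi_{u_0}$. The factor $h=h_k(\alpha_{k+1},u_0)$ satisfies
$$\mathbb E_kh^2=1+I_k(\chi_{u_0}),\qquad\mathbb E_kh^{-1}\le1+24I_k(\chi_{u_0}).$$
By (25), there is a constant $C_3$, depending only on $d$ and $\xi$, such that
$$\mathbb E\,\ell_{n\wedge\sigma}(u_0)^2+\mathbb E\,\ell_{n\wedge\sigma}(u_0)^{-1}\le C_*n^{C_3\zeta^2}.$$
The Cauchy–Schwarz inequality, with (23) and (26), now yields
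$$P_{u_0}(\sigma>n)\ge c_*n^{-C_3\zeta^2},\qquad P_{u_0}(n<\sigma\le2n)\le C_*n^{(C_3\zeta^2-\gamma)/2}.$$
Choose $\zeta$ with $3C_3\zeta^2<\gamma$, and sum the second bound over $n,2n,4n,\dots$. For large $n$, the sum is smaller than the first bound. Thus $P_{u_0}(\sigma=\infty)>0$, and on this event $\sum_kw_k<\infty$.

Given the past, a rational agent $A_{k+1}$ chooses $\mathcal H_1$ with probability at most $b^2w_k$. The conditional Borel–Cantelli lemma proves the last claim. $\square$

**Corollary 1.** *Let $d\ge5$ and $\xi\in[0,1)$. There is a real-analytic regular model in which $E$ contains a cube of dimension $d-5$. For every $s\in(0,d-4)$, there is a regular model in which $E$ has Hausdorff dimension at least $s$.*

*Proof:* For the first claim, take $\psi(u)=(u_1,\dots,u_5,0,\dots,0)$, so that $\kappa=5$.

For the second, let $F\subset(-1,1)^d$ be a self-similar Cantor set of dimension $s$. Its $r$-neighborhood has volume $O(r^{d-s})$. By [20, Chapter VI, Theorem 2], there is a function $\Delta$ comparable to the distance from $F$ that is smooth, with bounded gradient, outside $F$. For $\varepsilon>0$, the map $\psi=(c\Delta^{1+\varepsilon},0,\dots,0)$ is $C^1$ and vanishes exactly on $F$. It satisfies (17) with $\kappa=(d-s)/(1+\varepsilon)$, which exceeds four for small $\varepsilon$. $\square$

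## 6. Conclusions

We studied the random policy of Wang and Djurić in regular parametric models with rational and irrational agents. With at most four parameters, the policy learns every state. With five or more, there are regular models in which it can herd on a wrong hypothesis, although the agents know the model exactly. The states at which this can happen have codimension at least four, and this bound is sharp. At the other interior states of twice continuously differentiable models with continuous prior densities, $n$ decisions are asymptotically worth $\sqrt{2(1-\xi)n}$ observations.

Two questions remain open. Our proofs require bounded LLRs, so they do not cover Gaussian observations. Also, the examples approaching dimension $d-4$ are only claimed to be $C^1$. For real-analytic models, our results place the supremum of the dimension of $E$ between $d-5$ and $d-4$.
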